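# Adaptive Discretization for Finite-Memory Control under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many memory states an agent needs to act $\epsilon$-optimally in a discounted partially observable Markov decision process (POMDP). With $d+1$ hidden states, $m$ observations and discount factor $\gamma=m^{-\kappa}$, the worst case is $\Theta(\epsilon^{-d/(2+d\kappa)})$. The upper bound comes from count-based adaptive discretization, applied to the sum of a belief and its value vector.

The matching instances use more actions as $\epsilon$ decreases, so we also study fixed instances. When actions affect only the rewards, the exact worst-case exponent is $d/(2+(d+1)\kappa)$, and two actions suffice to approach it. Hence the supremum of the exponent over all finite POMDPs with $d+1$ states is $d/2$, half of what grid-based analyses give. We obtain the same saving in the number of backups needed for planning.

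## 1 Introduction

An agent in a POMDP sees only noisy signals of the state. It can act optimally by tracking its *belief*, the posterior distribution of the state, but this requires numerical computation at every step. A *finite-state controller* instead runs by table lookup, which suits devices with little power or storage [11]. We ask how large the table must be.

Two obstacles are usually identified [18]. The *curse of dimensionality* is that beliefs range over a $d$-dimensional simplex. The *curse of history* is that there are $m^t$ observation sequences of length $t$. Each gives an upper bound, and Smith and Simmons [21] gave an analysis that uses both. To our knowledge, the true rate has remained open.

We resolve this question with the adaptive discretization of Sinclair, Wang, Jain, Banerjee and Yu [20]. Their algorithm for Lipschitz MDPs splits a dyadic cell once its visit count reaches a level-dependent threshold, and children inherit the estimates of their parents. Applied directly to beliefs, this loses an amount linear in the cell diameter, because the value function has kinks. We partition a different space of the same dimension, in which the loss is quadratic.

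| Method or bound | Exponent of $1/\epsilon$ in the size |
|---|---|
| Truncated policy tree | $1/\kappa$ |
| Uniform belief grids [15, 18] | $d$ |
| Depth-dependent belief grids [10, 21] | $d/(1+d\kappa)$ |
| **AdaFSC** (Theorem 4.1) | $d/(2+d\kappa)$ |
| **Lower bound** (Theorem 4.2) | $d/(2+d\kappa)$ |
| **Fixed passive POMDPs**, upper and lower (Theorem 4.3) | $d/(2+(d+1)\kappa)$ |

*Table 1: Size needed for loss $\epsilon$. The third row is our calculation of what an error bound linear in the grid spacing gives when combined with a policy tree. A POMDP is passive if actions affect only rewards.*

### 1.1 Our Contributions

Our algorithm, AdaFSC, compresses any deterministic policy into an $N$-node controller with loss $O(N^{-2/d-\kappa})$. No controller, even a randomized one, has a better worst-case rate.

For a fixed passive POMDP, such as online decoding of a hidden Markov model, the loss is smaller by a further factor of about $N^{-\kappa/d}$. This exponent is also sharp. Finally, we give a planner that uses $o(\epsilon^{-d/2})$ point-based backups on every fixed POMDP.

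### 1.2 Related Work

**Point-Based Planning**: The standard error bounds are linear in the spacing of the belief set [15, 18]. They have been refined through covering numbers of the reachable beliefs [13] and depth-dependent spacing [10, 21]. The latter two works are the closest to ours. Our backward pass over the distributions of a reference policy follows policy search by dynamic programming [2].

**Finite Memory**: Limits on finite-memory inference go back to Hellman and Cover [12]. Short observation windows suffice under filter stability or observability [9, 14]. We assume neither.

**Convex Approximation**: That $O(\epsilon^{-d/2})$ affine pieces approximate one convex function is classical [3, 6], and this rate appears in max-plus methods for control [8]. Our coordinates are those of Minty [16] and Dudley [6]. Approximation theory alone does not say which convex functions arise from a fixed POMDP, or how quickly its beliefs spread. For that we use an argument of Garsia [7].

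### 1.3 Outline of Paper

Section 2 sets up the model and Section 3 gives the algorithm. Sections 4 and 5 state the results and outline the proofs. Sections 6 and 7 analyze the algorithm, and Section 8 proves the lower bounds. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 POMDPs and Controllers

A POMDP $\mathcal M$ has states $\{0,\dots,d\}$ with $d\ge1$, a finite number $A$ of actions, $m\ge2$ observations, an initial belief $b_0$ and a discount factor $\gamma\in(0,1)$. Set
$$\kappa=\log(1/\gamma)/\log m .$$
Action $a$ in state $i$ earns an unobserved reward $r_a(i)\in[0,1]$. It produces state $i'$ and observation $o$ with probability $T_{a,o}(i',i)$. The model is known. It is *passive* if the matrix $T_{a,o}$ does not depend on $a$.

An *$N$-node controller* has $N$ memory states, called nodes. It chooses its action from its current node, and its next node from the current node, action and observation. These choices and the initial node may be randomized.

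### 2.2 Value Vectors and Backups

A policy $\pi$ has the *value vector* $\alpha^\pi\in[0,1]^{d+1}$, where $\alpha^\pi(i)$ is $(1-\gamma)$ times its expected discounted reward from state $i$. On the belief simplex $\Delta$, let $V^\pi(b)=\langle\alpha^\pi,b\rangle$ and $V^\star(b)=\max_\pi V^\pi(b)$. A deterministic policy attains the maximum. We study the loss
$$\mathcal L_N(\mathcal M)=V^\star(b_0)-\sup\{V^\pi(b_0):\pi\text{ is an $N$-node controller}\}.$$

For a finite set $\Gamma\subset[0,1]^{d+1}$, put $V_\Gamma(b)=\max_{\alpha\in\Gamma}\langle\alpha,b\rangle$, with $V_\emptyset=0$. For nonempty $\Gamma$, put
$$\mathcal BV_\Gamma(b)=\max_a\Big\{(1-\gamma)\langle r_a,b\rangle+\gamma\sum_oV_\Gamma(T_{a,o}b)\Big\}.$$
A *backup* of $\Gamma$ at $b$ finds a maximizing action $a$ and maximizing vectors $\alpha_o\in\Gamma$. It returns $\alpha=(1-\gamma)r_a+\gamma\sum_oT_{a,o}^\top\alpha_o$, which satisfies
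$$\langle\alpha,b\rangle=\mathcal BV_\Gamma(b),\qquad \langle\alpha,b'\rangle\le\mathcal BV_\Gamma(b')\quad\text{for all }b'\in\Delta. \tag{1}$$
If $\Gamma$ consists of the value vectors of controller nodes, then $\alpha$ is the exact value vector of a new node that plays $a$ and moves to $\alpha_o$ on seeing $o$. We therefore identify vectors with nodes.

We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$, and those hidden in $\lesssim$, may depend on $d,m,\gamma$. Any other dependence is stated.

## 3 Algorithm

**Lifted Beliefs**: Let $\Pi$ be the orthogonal projection onto vectors whose coordinates sum to zero. The *lift* of a belief $b$ with backup $\alpha$ is
$$z=b+\Pi\alpha .$$
It lies in the affine hull of $\Delta$, within distance $1+\sqrt{d+1}$ of the uniform belief. All lifts therefore lie in a $d$-dimensional cube $\mathcal Z$ of diameter $D=2\sqrt d\,(1+\sqrt{d+1})$.

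**Adaptive Partitioning**: The controller has one layer per time step, and each layer keeps a dyadic partition of $\mathcal Z$. A cell $B$ at level $\ell(B)$ has diameter $D2^{-\ell(B)}$ and a count $n(B)$, initially zero. It stores one node when first counted and splits at count $4^{\ell(B)}$. This is the rule of [20] with exponent two.

**Algorithm 1: AdaFSC.** The inputs are a deterministic policy $\pi$ and an integer $K\ge2$.

1. Set $H=\lceil\log K/\log(1/\gamma)\rceil$. Let $\Gamma_H$ be one node that repeats a fixed action.
2. For $t=H-1,\dots,0$, start with $\Gamma_t=\emptyset$ and the partition $\{\mathcal Z\}$. Repeat the following $K_t=\lceil K\gamma^t\rceil$ times.
   - Simulate $\pi$ afresh for $t$ steps to obtain a belief $b$. Back up $\Gamma_{t+1}$ at $b$ to obtain $\alpha$.
   - If some $\alpha'\in\Gamma_t$ has $\langle\alpha',b\rangle=\langle\alpha,b\rangle$, skip the rest of this repetition.
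   - Find the active cell $B$ containing $b+\Pi\alpha$. If $n(B)=0$, add $\alpha$ to $\Gamma_t$.
   - Increase $n(B)$ by one. If $n(B)=4^{\ell(B)}$, replace $B$ by its $2^d$ children.
3. Output the controller $\hat\pi$ with layers $\Gamma_0,\dots,\Gamma_H$, started at the single node of $\Gamma_0$.

## 4 Main Results

### 4.1 Worst-Case Guarantees

**Theorem 4.1.** *Let $p=1+\kappa+2/d$. AdaFSC returns a deterministic controller whose size $\hat N$ and value satisfy*
$$\hat N\le\frac{C_d\,K^{1/p}}{1-\gamma}\quad\text{surely},\qquad \mathbb E\big[V^\pi(b_0)-V^{\hat\pi}(b_0)\big]\le\frac{D^2\,\mathbb E\hat N}{K},$$
*where $C_d$ depends only on $d$.*

**Theorem 4.2.** *Fix $d,m,\gamma$. For every $N\ge1$, the supremum over POMDPs with these parameters satisfies*
$$c\,N^{-2/d-\kappa}\le\sup_{\mathcal M}\mathcal L_N(\mathcal M)\le C\,N^{-2/d-\kappa}.$$

**Comparison to Earlier Bounds**: A tree alone has loss $N^{-\kappa}$, and a tree followed by a belief grid has the bound $N^{-1/d-\kappa}$. Theorem 4.2 improves on both for all parameter values.

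**Discussion on Adaptivity**: A tree of tuned depth followed by tuned grids in $\mathcal Z$ would also attain the worst-case rate. AdaFSC finds the crossover depth through its counts and backs up only beliefs that $\pi$ visits. Its loss bound also improves whenever it creates fewer nodes.

### 4.2 Guarantees for a Fixed POMDP

The lower bound in Theorem 4.2 uses $\Theta(N)$ actions. We next hold the instance fixed as $N$ grows.

**Theorem 4.3.** *Fix $d,m,\gamma$ and let $\beta=(2+(d+1)\kappa)/d$.*

*(a) Every passive POMDP satisfies $\mathcal L_N\le C_A\,N^{-\beta}\log N$ for $N\ge2$.*

*(b) For every $\eta>0$ there is a passive POMDP with two actions such that $\mathcal L_N\ge c_\eta N^{-\beta-\eta}$ for all $N$.*

Let $N_\epsilon$ be the least $N$ with $\mathcal L_N\le\epsilon$, and let $\theta(\mathcal M)=\limsup_{\epsilon\to0}\log N_\epsilon/\log(1/\epsilon)$. Theorems 4.2 and 4.3 give
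$$\frac d{2+(d+1)\kappa}=\sup_{\mathcal M\text{ passive}}\theta(\mathcal M)\le\sup_{\mathcal M}\theta(\mathcal M)\le\frac d{2+d\kappa}. \tag{2}$$
Letting $\gamma\to1$, the supremum over all POMDPs with $d+1$ states is exactly $d/2$, even with two actions and two observations.

### 4.3 Planning Guarantees

AdaFSC takes a policy as input. The lift also reduces the work of finding one.

**Theorem 4.4.** *Let $\kappa'=\log(1/\gamma)/\log(Am)$. For $\epsilon\le1/2$, an $\epsilon$-optimal deterministic controller can be computed with $C_A\,\epsilon^{-d/(2+d\kappa')}\log^2(1/\epsilon)$ backups.*

Each backup creates at most one node. By (2), no method that builds its controller from backups has an exponent below $d/2$ uniformly in $\gamma$.

## 5 Proof Sketch

**Loss Decomposition (Section 6)**: Reusing the vector of a nearby lift costs the squared distance between the lifts. A level-$\ell$ cell thus loses $O(4^{-\ell})$ on each of at most $4^\ell$ visits. The total loss is proportional to the number of nodes.

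**Size of the Partition (Section 7)**: Layer $t$ has at most $m^t$ nodes. A volume constraint and a sample constraint also bound it by $O(K_t^{d/(d+2)})$. The first bound grows geometrically in $t$ and the second decays geometrically, so their crossing determines the size.

**Lower Bounds (Section 8)**: The beliefs must spread as quickly as $m$ observations allow, and confusing two of them must be costly. With two actions, this cost arises only from distant decisions, so the filter must also forget slowly. An algebraic forgetting rate meets both requirements.

## 6 Loss Decomposition

**Lemma 6.1.** *Let $\alpha,\alpha'$ be backups of the same set at $b,b'$, with lifts $z,z'$. Then $\langle\alpha-\alpha',b\rangle\le\frac14|z-z'|^2$.*

*Proof.* By (1), $\langle\alpha-\alpha',b'\rangle\le0$. The coordinates of $b-b'$ sum to zero, so
$$\langle\alpha-\alpha',b\rangle\le\langle\Pi(\alpha-\alpha'),b-b'\rangle .$$
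Now use $\langle u,v\rangle\le\frac14|u+v|^2$. ∎

Let $\nu_t$ be the law of the time-$t$ belief under $\pi$. Define the error of layer $t$ by
$$\mathcal E_t=\int(\mathcal BV_{\Gamma_{t+1}}-V_{\Gamma_t})\,d\nu_t .$$

**Lemma 6.2.** $\mathbb E\,\mathcal E_t\le D^2\,\mathbb E|\Gamma_t|/K_t$.

*Proof.* Condition on $\Gamma_{t+1}$. Let $b^k$ be the $k$-th sample of the layer and $\Gamma^k$ the set stored after it. Put
$$e_k=\mathcal BV_{\Gamma_{t+1}}(b^k)-V_{\Gamma^{k-1}}(b^k).$$
A skipped sample has $e_k=0$. The one sample counted at the root has $e_k\le1\le D^2$.

Suppose a sample is counted at level $\ell\ge1$. The parent cell has stored a vector, and both lifts lie in the parent, whose diameter is $2D2^{-\ell}$. Lemma 6.1 gives $e_k\le D^24^{-\ell}$.

Each cell with a positive count therefore contributes at most $D^2$ in total. There are exactly $|\Gamma_t|$ such cells, including those already split. Hence $\sum_ke_k\le D^2|\Gamma_t|$.

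The sample $b^k$ is independent of $\Gamma^{k-1}$, and $\Gamma^{k-1}\subseteq\Gamma_t$. Thus $\mathbb Ee_k\ge\mathbb E\,\mathcal E_t$ for every $k$. Summing over $k$ proves the claim. ∎

**Lemma 6.3.** $V^\pi(b_0)-V^{\hat\pi}(b_0)\le\gamma^H+\sum_{t<H}\gamma^t\mathcal E_t$.

*Proof.* Fix the output, and let $R_t$ be the expected reward of $\pi$ at time $t$. The action of $\pi$ is one candidate in the maximum defining $\mathcal B$. Therefore
$$\int V_{\Gamma_t}d\nu_t+\mathcal E_t\ge(1-\gamma)R_t+\gamma\int V_{\Gamma_{t+1}}d\nu_{t+1}.$$
Multiply by $\gamma^t$ and sum over $t<H$. We have $V_{\Gamma_0}(b_0)=V^{\hat\pi}(b_0)$ and $V_{\Gamma_H}\ge0$. Rewards from time $H$ onward contribute at most $\gamma^H$ to $V^\pi(b_0)$. ∎

## 7 Bounds on the Size of the Partition

The following lemma specializes the partition count of [20] and adds a constraint from histories.

**Lemma 7.1.** *For $t<H$, we have $|\Gamma_t|\le\min\{m^t,\;4^{d+1}K_t^{d/(d+2)}\}$.*

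*Proof.* Once the backup at $b$ is stored, later copies of $b$ are skipped. A deterministic policy reaches at most $m^t$ beliefs at time $t$. This gives the first bound.

Let $y_\ell$ be the number of level-$\ell$ cells that were split. Then
$$y_\ell\le2^{d\ell},\qquad\sum_\ell4^\ell y_\ell\le K_t .$$
Put $\ell^\star=\lceil\log_2K_t/(d+2)\rceil$. Use the first constraint below $\ell^\star$ and the second from $\ell^\star$ onward:
$$\sum_\ell y_\ell\le2^{d\ell^\star}+K_t4^{-\ell^\star}\le(2^d+1)K_t^{d/(d+2)}.$$
The tree has $1+2^d\sum_\ell y_\ell$ cells, and each stores at most one node. ∎

*Proof of Theorem 4.1.* We have $\gamma^H\le1/K$, $\gamma^t/K_t\le1/K$ and $\hat N=1+\sum_{t<H}|\Gamma_t|$. Lemmas 6.2 and 6.3 give the loss bound.

Let $N_0=K^{1/p}$ and $t_0=\log_mN_0$. The layers with $t\le t_0$ have at most $2N_0$ nodes in total. For $t_0<t<H$ we have $K\gamma^t>1$, so
$$K_t\le2K\gamma^t=2N_0^{1+2/d}\gamma^{t-t_0}.$$
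Lemma 7.1 then gives $|\Gamma_t|\le2\cdot4^{d+1}N_0\gamma^{(t-t_0)/3}$. Sum this series using $1-\gamma^{1/3}\ge(1-\gamma)/3$. ∎

For the upper bound in Theorem 4.2, take $\pi$ optimal and $K=\lfloor cN^p\rfloor$, with $c$ small enough that $\hat N\le N$. Some output has loss at most $D^2N/K\lesssim N^{1-p}$. Values of $N$ for which $K<2$ are absorbed in the constant.

## 8 Lower Bounds

### 8.1 Proof of the Lower Bound in Theorem 4.2

Let $h$ be least with $m^h\ge2N$. There are at most $4mN$ observation strings of length at most $h$. Assign each such string $u$ a belief $y_u$, with pairwise distances at least $\rho=cN^{-1/d}$. When $u$ has length $h$, interpret $uo$ as $u$.

The actions are these strings, and $b_0=y_\emptyset$. Define
$$T_{u,o}(i',i)=\frac{y_{uo}(i')}m,\qquad r_u(i)=\frac14\Big(2+2y_u(i)-|y_u|^2-\frac\gamma m\sum_o|y_{uo}|^2\Big)\in[0,1].$$
Under every policy the observations are independent and uniform. After action $u$ and observation $o$, the belief is $y_{uo}$. The expected reward at time $t$ is therefore
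$$\tfrac14\,\mathbb E\big[2+|b_t|^2-\gamma|b_{t+1}|^2-|b_t-y_{a_t}|^2\big].$$
The middle terms telescope. Playing the label of the current belief makes the last term vanish. Hence every policy has loss
$$\frac{1-\gamma}4\sum_t\gamma^t\,\mathbb E|b_t-y_{a_t}|^2 .$$

Let $\sigma(u\mid v)$ be the probability that node $v$ plays $u$. Then
$$\Pr(a_h=o_1\cdots o_h)\le\sum_v\sum_{|u|=h}m^{-h}\sigma(u\mid v)\le Nm^{-h}\le\tfrac12 .$$
So with probability at least $1/2$ there is a first $t\le h$ with $a_t\ne o_1\cdots o_t$. At that time $|b_t-y_{a_t}|\ge\rho$. The loss is at least $(1-\gamma)\gamma^h\rho^2/8$, and $\gamma^h\ge(2mN)^{-\kappa}$. ∎

### 8.2 Proof of Theorem 4.3(b)

We use the following lemma, proved in Appendix C.

**Lemma 8.1.** *Let $\omega_1=1,\omega_2,\dots,\omega_Q$ be a basis over $\mathbb Q$ of a real number field. Let $Z$ be uniform on $\{0,\dots,L-1\}^Q$. Put $Y=\langle\omega,Z\rangle/L$ and $\tau=\frac12\sum_j\omega_j$. There are constants depending only on $\omega$ such that, for every interval $I$:*

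*(i) if $|I|\ge L^{-Q}$, then $\Pr(Y\in I)\le C|I|$;*

*(ii) if $|I|\ge CL^{-Q}$ and $I\subseteq[\tau-\frac14,\tau+\frac14]$, then $\Pr(Y\in I)\ge c|I|$.*

**Step One: the instance.** Take a prime $q>\max\{d,m\}$. Constants below may depend on $q$. Put
$$Q=dq,\qquad\lambda=m^{-1/Q},\qquad\mu=m^{-1/q},\qquad\zeta=2^{1/d}.$$
The numbers $\mu$ and $\zeta$ have coprime degrees $q$ and $d$. Hence $\{\zeta^i\mu^l:0\le i<d,\ 0\le l<q\}$ is a basis of $\mathbb Q(\zeta,\mu)$. Let $\tau$ be half the sum of its elements.

The chain starts in state $d$. At each step, $o$ is drawn uniformly from $\{0,\dots,m-1\}$, independently of the past. The state then changes as follows.

- With probability $\lambda$, a state $i<d$ moves to $i+1\bmod d$, and state $d$ stays put.
- Otherwise the state is reset. It becomes $0$ with probability $o/m$, and $d$ with the remaining probability.

Let $w_i=(\zeta/\lambda)^i/(1-\lambda)$ for $i<d$, and $w_d=0$. The two actions have rewards $\frac12\pm c_0(w_i-\tau)$, with $c_0>0$ small enough to keep them in $[0,1]$.

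Represent beliefs and $w$ by their first $d$ coordinates, and let $P$ be the cyclic shift. The belief update is
$$x\mapsto\lambda Px+(1-\lambda)(o/m)e_0 .$$
Let $X_t$ be the belief at time $t$, so that $X_0=0$, and let $Y_t=\langle w,X_t\rangle$. Myopic play is optimal, which gives
$$V^\star(x)=\tfrac12+c_0(1-\gamma)\sum_{s\ge0}\gamma^s\,\mathbb E\big|\lambda^s\langle w,P^sx\rangle+Y_s-\tau\big|. \tag{3}$$

Take $t=Qk$ and $L=m^k$. Group the observations by their age modulo $Q$. Since $\lambda^Q=1/m$, each group forms a base-$m$ expansion:
$$X_t(i)=(1-\lambda)\lambda^i\sum_{l<q}\mu^l\frac{Z_{il}}L,\qquad Y_t=\sum_{i<d}\sum_{l<q}\zeta^i\mu^l\frac{Z_{il}}L. \tag{4}$$
The $Z_{il}$ are independent and uniform on $\{0,\dots,L-1\}$.

**Step Two: beliefs spread out.** Apply Lemma 8.1(i), with the basis $\{\mu^l\}$, to each of the independent coordinates in (4). This gives $\Pr(\|X_t-x\|_\infty\le\rho)\le(C\rho)^d$ whenever $\rho\ge m^{-t/d}$.

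Choose $\rho=cN^{-1/d}$ with $c$ small. Let $t$ be the least multiple of $Q$ with $m^t\ge\rho^{-d}$. Then
$$\gamma^t\gtrsim N^{-\kappa},\qquad\Pr(\|X_t-x\|_\infty\le\rho)\le\frac1{2N}\quad\text{for all }x. \tag{5}$$

**Step Three: the value function is curved.** Let $x,x'$ be beliefs with $\|x-x'\|_\infty>\rho$. The circulant matrix generated by $w$ is invertible. Indeed, its eigenvalues are proportional to $\sum_{i<d}(\xi\zeta/\lambda)^i$ with $\xi^d=1$, and these are nonzero because $\zeta/\lambda>1$. Hence $|\langle w,P^j(x-x')\rangle|\ge c\rho$ for some $0\le j<d$.

Let $s_0$ be the least multiple of $Q$ with $(\lambda m)^{s_0}\ge C'/\rho$, where $C'$ is a large constant. Put $s=s_0+j$ and
$$y=\tau-\lambda^s\langle w,P^sx\rangle,\qquad y'=\tau-\lambda^s\langle w,P^sx'\rangle .$$
Both numbers are within $O(\lambda^{s_0})$ of $\tau$. Their distance satisfies $|y-y'|\gtrsim\lambda^{s_0}\rho\ge C'm^{-s_0}$.

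In distribution, $Y_s$ is $Y_{s_0}$ plus an independent term of size $O(\lambda^{s_0})$. Condition on that term. For large $C'$, Lemma 8.1(ii) shows that $Y_s$ lies in the middle half of the interval between $y$ and $y'$ with probability at least $c|y-y'|$. On this event,
$$|Y_s-y|+|Y_s-y'|-2\big|Y_s-\tfrac{y+y'}2\big|\ge\tfrac12|y-y'|.$$
The left side is always nonnegative, and every other term of (3) is convex. Therefore
$$V^\star(x)+V^\star(x')-2V^\star\big(\tfrac{x+x'}2\big)\ge c(\gamma\lambda^2)^{s_0}\rho^2\ge2g,\qquad g=c'\rho^{\,2+\kappa+\frac{\kappa+2}{Q-1}}. \tag{6}$$
The last inequality uses $\lambda m=m^{(Q-1)/Q}$ and $\gamma\lambda^2=m^{-(\kappa Q+2)/Q}$.

**Step Four: counting nodes.** The value of each node $v$ of a controller is an affine function $\alpha_v\le V^\star$. By (6), the set $\{x:V^\star(x)-\alpha_v(x)<g\}$ has sup-norm diameter at most $\rho$. By (5), $X_t$ avoids all $N$ such sets with probability at least $1/2$.

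Switching from the controller to optimal play at time $t$ thus gains at least $\gamma^tg/2$. Consequently
$$\mathcal L_N\gtrsim N^{-\beta-\frac{\kappa+2}{d(Q-1)}} .$$
Taking $q$ large completes the proof. ∎

Some definitions require the observation to depend only on the action and the new state. The instance in Section 8.1 already has this form. The present one takes this form with two more states, namely copies of $0$ and $d$ that are entered on a reset.

## 9 Conclusion

The worst-case loss of an $N$-node controller is $\Theta(N^{-2/d-\kappa})$, and count-based refinement of lifted beliefs attains it. For fixed instances we found the exact exponent in the passive case, and the exact supremum $d/2$ over all discount factors.

We have not closed the gap in (2) for a fixed instance whose actions affect the dynamics, at a fixed discount factor. We also have not optimized the constants, which are exponential in $d$.

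## A Proof of Theorem 4.3(a)

Constants in this appendix may depend on $A$. Ellipsoids, hyperplanes and flats are taken in the affine hull of $\Delta$. The following lemma, proved in Appendix C, is related to the ellipsoid covers of [1].

**Lemma A.1.** *Let $G(b)=\max_{g\in\mathcal K_0}\langle g,b\rangle$ for a compact convex set $\mathcal K_0\subseteq[0,1]^{d+1}$, and let $0<\delta\le1/2$. There is a cover of $\Delta$ by open ellipsoids $E_x$, with centers $x\in\Delta$, such that:*

*(i) if $g\in\mathcal K_0$ attains $G(x)$, then $G(b)-\langle g,b\rangle\le C\delta\log(1/\delta)$ on $E_x\cap\Delta$;*

*(ii) for $0\le k\le d$, each $k$-dimensional flat meets at most $C\delta^{-k/2}$ of the ellipsoids.*

**Step One: a small set of vectors.** For an observation string $u$, let $T_u$ be the corresponding product of transition matrices. Fix $s\ge1$. Passivity gives $V^\star=F+\gamma^sG$, where
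$$F(b)=(1-\gamma)\sum_{|u|<s}\gamma^{|u|}\max_a\langle r_a,T_ub\rangle,\qquad G(b)=\sum_{|u|=s}V^\star(T_ub).$$
The maximizing actions in $F$ can be chosen constant on each closed cell of an arrangement of at most $h=A^2m^s$ hyperplanes. The function $G$ has the form in Lemma A.1, with $\mathcal K_0$ the closed convex hull of the vectors $\sum_{|u|=s}T_u^\top\alpha^{\pi_u}$. Apply the lemma with $\delta=h^{-2}$.

The number of cells that meet an open convex set is at most the number of subsets of the hyperplanes that have independent normals and whose intersection meets the set. Here the empty subset is included. This follows by induction, since inserting a hyperplane adds one cell for each cell of the arrangement induced on it. By (ii), the number of intersecting pairs of an ellipsoid and a cell is at most
$$\sum_{j=0}^dh^j\cdot C\delta^{-(d-j)/2}\lesssim m^{sd}.$$

For each pair, take the policy that uses the cell's actions for $s$ steps and then acts optimally for the ellipsoid's center. By (i), the set $\Gamma$ of their value vectors satisfies
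$$V_\Gamma\ge V^\star-\epsilon_s\ \text{ on }\Delta,\qquad\epsilon_s=Cs\gamma^sm^{-2s}.$$

**Step Two: a controller.** We replace continuations by mixtures of nodes, as in [19]. By the minimax theorem, the value vector of any policy is coordinatewise at most $\epsilon_s$ plus a convex combination of $\Gamma$.

Let each node of $\Gamma$ play the first action of its policy. On seeing $o$, it draws the next node from the combination associated with its continuation policy. By contraction, the true value of each node is coordinatewise at least its nominal vector minus $\gamma\epsilon_s/(1-\gamma)$.

Precede this controller by the optimal policy tree for the first $sd$ steps, and enter $\Gamma$ at the best node for the belief reached. The result has $O(m^{sd})$ nodes. Its loss is at most
$$\frac{\gamma^{sd}\epsilon_s}{1-\gamma}\lesssim s\,m^{-s(2+(d+1)\kappa)}.$$
Choose the largest $s$ allowed by $N$. Small values of $N$ are absorbed in the constant. ∎

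## B Proof of Theorem 4.4

We use the center-of-gravity method [4, Theorem 2.1]. For a convex function with values in $[-M,M]$ on a convex body in $\mathbb R^d$, the best of its first $k$ value-and-subgradient queries is within $2M(1-1/e)^{k/d}$ of the minimum.

Fix $\Gamma$ and $0<\delta\le1/2$. For each point $y$ in a $\sqrt\delta$-net of $\mathcal Z$, run this method to accuracy $\delta$ on
$$f_y(b)=\mathcal BV_\Gamma(b)+\tfrac12|b-y|^2,\qquad b\in\Delta.$$
Each query is one backup. Let $\Gamma'$ collect the $O(\delta^{-d/2}\log(1/\delta))$ vectors returned.

Put $\hat f_y(b)=V_{\Gamma'}(b)+\frac12|b-y|^2$. By (1), every value and subgradient returned for $f_y$ is also valid for $\hat f_y$. Applying the guarantee to $\hat f_y$ gives $\min f_y\le\min\hat f_y+\delta$.

Now take any $b\in\Delta$, with lift $z$ and nearest net point $y$. By (1), every $b'\in\Delta$ satisfies
$$f_y(b')\ge f_y(b)+\langle z-y,b'-b\rangle+\tfrac12|b'-b|^2\ge f_y(b)-\delta/2 .$$
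Thus $f_y(b)\le\hat f_y(b)+3\delta/2$. Equivalently, $V_{\Gamma'}\ge\mathcal BV_\Gamma-3\delta/2$ on $\Delta$.

Start from one node and repeat this step $O(\log(1/\delta))$ times. By contraction, the resulting nodes satisfy $V_\Gamma\ge V^\star-C\delta$.

Finally, let $t$ be least with $(Am)^t\ge\delta^{-d/2}$. Back up every reachable belief at depths $t-1,\dots,0$. This takes $O_A(\delta^{-d/2})$ further backups and leaves loss at most $C\gamma^t\delta\le C\delta^{1+d\kappa'/2}$ at $b_0$. Setting this equal to $\epsilon$ proves the theorem. ∎

## C Proofs for Technical Results

*Proof of Lemma 8.1.* Let $z\in\mathbb Z^Q$ be nonzero. A fixed integer multiple of $\langle\omega,z\rangle$ is a nonzero algebraic integer, so its field norm has absolute value at least one. Its images under the other $Q-1$ embeddings are $O(\|z\|_\infty)$. Hence
$$|\langle\omega,z\rangle|\ge c\|z\|_\infty^{-(Q-1)}. \tag{7}$$
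The $L^Q$ equally likely values of $Y$ are therefore at least $cL^{-Q}$ apart. This proves (i).

For (ii), take $R\ge1$ and consider the lattice
$$\Lambda=\{(R^{Q-1}\langle\omega,z\rangle,\ z_2/R,\dots,z_Q/R):z\in\mathbb Z^Q\},$$
which has determinant one. A nonzero vector of $\Lambda$ with sup norm at most one has $\|z\|_\infty\le CR$. By (7), its first coordinate has magnitude at least $c$.

Minkowski's second theorem says that the product of the sup-norm successive minima of $\Lambda$ is at most one. They are therefore all bounded. So every point of $\mathbb R^Q$ is within a constant $C_1$ of $\Lambda$, uniformly in $R$.

Given $y$ with $|y-\tau|\le1/4$, this yields $z\in\mathbb Z^Q$ with
$$|\langle\omega,z\rangle-Ly|\le C_1R^{1-Q},\qquad|z_j-L/2|\le C_1R\quad(j\ge2).$$
Since $\omega_1=1$, it follows that $|z_1-L/2|\le L/4+C_2R$ for a constant $C_2\ge C_1$.

If $L\ge8C_2$, take $R=L/(8C_2)$. Then $z\in\{0,\dots,L-1\}^Q$. Thus every such $y$ is within $O(L^{-Q})$ of a value of $Y$, and each value has mass $L^{-Q}$. This proves (ii). For $L<8C_2$, the claim is vacuous once $C$ is large. ∎

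*Proof of Lemma A.1.* Let $\mathcal K=\mathcal K_0+[-1,0]^{d+1}$. Its support function agrees with $G$ on $\Delta$, and we use it to define $G$ outside $\Delta$. On the affine hull of $\Delta$, put
$$\phi(b)=\log\int_{\mathcal K}e^{\langle g,b\rangle/\delta}\,dg+|b|^2,\qquad\|v\|_x^2=v^\top\nabla^2\phi(x)\,v .$$
The log-Laplace transform of a convex body is self-concordant [5]. Affine substitutions and adding a convex quadratic preserve this property. By [17, Theorem 2.1.1],
$$\|y-x\|_x\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|v\|_x\le\|v\|_y\le2\|v\|_x\ \text{ for all }v. \tag{8}$$
Write $E(x,\rho)=\{y:\|y-x\|_x<\rho\}$. Let $U$ be the set of points within distance one of $\Delta$. Since $\|v\|_x\ge|v|$, we have $E(x,1)\subseteq U$ for $x\in\Delta$.

Choose a maximal set of centers in $\Delta$ whose ellipsoids $E(x,1/100)$ are disjoint. If two ellipsoids of this radius meet, (8) shows that their norms agree within a factor of four. By maximality, the sets $E_x=E(x,1/20)$ cover $\Delta$.

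The sets $E(x,1/2)$ have bounded overlap. Indeed, if $y\in E(x,1/2)$, then $E(x,1/100)$ lies in $E(y,2)$ and contains a $\|\cdot\|_y$-ball of radius $1/200$. Comparing volumes allows at most $400^d$ such centers. This proves (ii) for $k=0$.

Let $W$ be a flat of dimension $k\ge1$, and let $\psi$ be the restriction of $\phi$ to $W$. If $W$ meets $E_x$, then $W\cap E(x,1/2)$ contains a $k$-dimensional $\|\cdot\|_x$-ball of radius $1/4$. By (8), the integral of $\sqrt{\det\nabla^2\psi}$ over this ball is at least $c$.

On the other hand, $\nabla\psi$ is injective and has norm at most $C/\delta$ on $W\cap U$. Cauchy–Schwarz and a change of variables give
$$\int_{W\cap U}\sqrt{\det\nabla^2\psi}\le\sqrt{\operatorname{vol}(W\cap U)\cdot\operatorname{vol}\big(\nabla\psi(W\cap U)\big)}\le C\delta^{-k/2}.$$
Together with the overlap bound, this proves (ii).

For (i), first note that $|\delta\phi-G|\le C\delta\log(1/\delta)$ on $U$. The upper bound on $\phi$ uses $\operatorname{vol}\mathcal K\le2^{d+1}$. For the lower bound, shrink $\mathcal K$ by the factor $\delta$ about a maximizer of $\langle g,b\rangle$. The shrunken body has volume at least $\delta^{d+1}$, and the exponent on it is at least $G(b)/\delta-C$.

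If $x+v\in E_x$, then (8) gives $\phi(x+v)+\phi(x-v)-2\phi(x)\le1$. For $g$ attaining $G(x)$, we conclude that
$$G(x+v)-\langle g,x+v\rangle\le G(x+v)+G(x-v)-2G(x)\le C\delta\log(1/\delta).\qquad∎$$
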